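# A DIRECT PROOF OF ROCKAFELLAR'S IMPLICIT MULTIFUNCTION THEOREM

Claude

*Autonomous unpublished manuscript*

*Key words and phrases*: pseudo-Lipschitzian multifunctions, constraint systems, generalized Jacobians, smoothing, penalty functions.

## 1. INTRODUCTION

MANY parameterized systems of equations, inequalities and inclusions have solution sets that can be written as

$$\Gamma(v)=\{x \mid F(v,x)\in C,\ (v,x)\in D\}, \tag{1.1}$$

with $F:R^d\times R^n\to R^m$ locally Lipschitzian and with $C\subset R^m$ and $D\subset R^d\times R^n$ closed. These assumptions are in force throughout. We write $|\cdot|$ for the Euclidean norm and $B$ for the closed unit ball of the space at hand. In Aubin's terminology [1], $\Gamma$ is *pseudo-Lipschitzian* at a point $(\bar v,\bar x)$ of its graph when

$$\Gamma(v)\cap X\subset\Gamma(v')+\lambda|v-v'|B\quad\text{for all}\quad v,v'\in V \tag{1.2}$$

holds with some $\lambda\geqq0$ and some neighborhoods $V$ of $\bar v$ and $X$ of $\bar x$.

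The main theorem of Rockafellar's paper [13, theorem 3.2] derives this property from a constraint qualification on Clarke's normal cones and generalized Jacobian. Its proof converts (1.2) into Lipschitz continuity of a distance function and then invokes a theorem on optimal value functions, which comes from the subgradient calculus of [12].

Two other routes are now standard; see the survey [7]. One combines Mordukhovich's criterion [9], [14, theorem 9.40] with calculus rules that estimate the normals to $D\cap F^{-1}(C)$ and with the relation between coderivatives and generalized Jacobians; cf. [10]. The other, due to Ioffe [6] and developed by Borwein [2], applies Ekeland's principle to a residual and analyzes the resulting nonsmooth minimum by subgradient sum and chain rules. Both are short once the calculus has been established.

The proof given here needs no regularity criterion, variational principle or subgradient calculus. It rests on one observation. If (1.2) fails, a certain residual has no zero on a certain compact set, and this remains true after $F$ has been smoothed slightly. The norm of the smoothed residual is therefore differentiable on that set. We add a quadratic term, minimize, and read off the forbidden multipliers from an ordinary gradient. Beyond elementary analysis we use only Rademacher's theorem, which already underlies the definition of the generalized Jacobian.

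The individual devices are not new. Arguing by contradiction from a minimized residual is Ioffe's scheme, the closest antecedent of this proof. That compactness can replace Ekeland's principle in finite dimensions is well known; see Hiriart-Urruty [5]. Obtaining multipliers from a penalty goes back at least to McShane [8], and a slack variable in $C$ is used for that purpose in [14, theorem 6.14]. Studying a Lipschitzian mapping through the Jacobians of smooth approximations is the idea of Warga's derivate containers [16], which Sussmann [15] has combined with limiting normals. The simplification lies in the arrangement: we smooth only after a violation of (1.2) has been fixed, so that no nonsmooth function is ever differentiated and a single limit finishes the proof.

Section 2 draws two elementary facts from the definitions. Section 3 proves the theorem under its original hypotheses. Section 4, which is not needed for the theorem, shows that under the same hypotheses the method also gives the modulus estimate of [13, remark 3.14].

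## 2. NORMALS AND JACOBIANS AS LIMITS

We recall Clarke's constructions [3, Sections 2.4 and 2.6]. Let $S$ be a closed set and $q\in S$. A vector $h$ lies in the *tangent cone* $T_S(q)$ if, whenever $q_k\to q$ in $S$ and $t_k\downarrow0$, there are $h_k\to h$ with $q_k+t_kh_k\in S$. The *normal cone* is

$$N_S(q)=\{g\mid g\cdot h\leqq0\ \text{ for all } h\in T_S(q)\}.$$

Write $w=(v,x)$. By Rademacher's theorem the Jacobian $\nabla F(w)$ exists almost everywhere. The *generalized Jacobian* $\partial F(\bar w)$ is the convex hull of the limits of these matrices as $w\to\bar w$, and it is compact. Vectors multiply matrices from the left, as rows.

LEMMA 2.1. Let $q_k\to q$ in a closed set $S$. Suppose that $\varphi_k$ is differentiable at $q_k$ and has a local minimum there relative to $S$. If $\nabla\varphi_k(q_k)\to g$, then $-g\in N_S(q)$.

*Proof.* Fix $h\in T_S(q)$. Choose $t_k\downarrow0$ so small that

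$$0\leqq\frac{\varphi_k(q_k+t_kh')-\varphi_k(q_k)}{t_k}\leqq\nabla\varphi_k(q_k)\cdot h'+\frac1k$$

whenever $|h'|\leqq|h|+1$ and $q_k+t_kh'\in S$. For large $k$ we may take for $h'$ the vector $h_k$ in the definition of $T_S(q)$. In the limit, $g\cdot h\geqq0$. ■

For $\varepsilon>0$ let $F_\varepsilon(w)$ be the mean value of $F(w+\varepsilon b)$ over $b\in B$. Since $F$ is continuous, $F_\varepsilon\to F$ uniformly on bounded sets as $\varepsilon\to0$.

LEMMA 2.2. Each $F_\varepsilon$ is differentiable. If $w_k\to\bar w$ and $\varepsilon_k\to0$, then a subsequence of $\nabla F_{\varepsilon_k}(w_k)$ converges to an element of $\partial F(\bar w)$.

*Proof.* Fix $w$ and $\varepsilon$. For almost every $b\in B$, the mapping $F$ is differentiable at $w+\varepsilon b$, and its difference quotients are locally bounded. By dominated convergence, $F_\varepsilon$ is differentiable at $w$, and $\nabla F_\varepsilon(w)$ is the mean value of $\nabla F(w+\varepsilon b)$.

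Let $\delta>0$. Near $\bar w$ the Jacobians of $F$ are bounded, and their cluster points as $w\to\bar w$ lie in $\partial F(\bar w)$. Hence, sufficiently near $\bar w$, they all lie in the compact convex set $\partial F(\bar w)+\delta B$. So does the mean value $\nabla F_{\varepsilon_k}(w_k)$ for large $k$. Since $\delta$ is arbitrary, the assertion follows. ■

## 3. THE PSEUDO-LIPSCHITZIAN PROPERTY

THEOREM 3.1. (Rockafellar [13, theorem 3.2].) Let $\Gamma$ be given by (1.1), with $F$ locally Lipschitzian and $C$, $D$ closed, and let $\bar x\in\Gamma(\bar v)$. Assume that the conditions

$$y\in N_C(F(\bar v,\bar x)),\qquad (z,0)\in y\,\partial F(\bar v,\bar x)+N_D(\bar v,\bar x) \tag{3.1}$$

force $y=0$ and $z=0$. Then $\Gamma$ has closed graph and is pseudo-Lipschitzian at $(\bar v,\bar x)$.

*Proof.* The graph is $D\cap F^{-1}(C)$, which is closed. Suppose that $\Gamma$ is not pseudo-Lipschitzian at $\bar w=(\bar v,\bar x)$. Then for each $k\geqq1$ there are $v_k,v_k'\in\bar v+k^{-2}B$ and $x_k\in\Gamma(v_k)\cap(\bar x+k^{-2}B)$ such that

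$$\Gamma(v_k')\cap(x_k+\rho_kB)=\emptyset,\quad\text{where}\quad\rho_k=k|v_k-v_k'|. \tag{3.2}$$

Necessarily $0<\rho_k\leqq2/k$. Put

$$p_k=(v_k,x_k,F(v_k,x_k)),\qquad K_k=(D\times C)\cap(p_k+\rho_kB).$$

By (3.2), the continuous mapping $(v,x,c)\mapsto(v_k'-v,\,F(v,x)-c)$ has no zero on the compact set $K_k$. Its norm at $p_k$ is $\rho_k/k$. We can therefore fix $\varepsilon_k\in(0,1/k)$ so small that

$$R_k(v,x,c)=(v_k'-v,\ F_{\varepsilon_k}(v,x)-c)$$

has no zero on $K_k$ and satisfies $|R_k(p_k)|<2\rho_k/k$.

Let $q_k=(w_k,c_k)$ minimize over $K_k$ the function

$$\varphi_k(p)=|R_k(p)|+\frac{2}{k\rho_k}\,|p-p_k|^2.$$

From $\varphi_k(q_k)\leqq\varphi_k(p_k)<2\rho_k/k$ we get $|q_k-p_k|<\rho_k$. Thus $q_k$ is a local minimizer of $\varphi_k$ relative to $D\times C$, and $q_k\to(\bar w,F(\bar w))$.

Because $R_k(q_k)\neq0$, the function $\varphi_k$ is differentiable at $q_k$. Setting $(z_k,y_k)=R_k(q_k)/|R_k(q_k)|$ and $J_k=\nabla F_{\varepsilon_k}(w_k)$, we have

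$$-\nabla\varphi_k(q_k)=\big((z_k,0)-y_kJ_k,\ y_k\big)+e_k,\qquad |e_k|\leqq4/k,$$

where $e_k$ comes from the quadratic term. Along a subsequence, $(z_k,y_k)$ tends to a unit vector $(z,y)$ and, by lemma 2.2, $J_k$ tends to some $J\in\partial F(\bar w)$. Lemma 2.1, applied to $\varphi_k(\cdot,c_k)$ on $D$ and to $\varphi_k(w_k,\cdot)$ on $C$, gives

$$(z,0)-yJ\in N_D(\bar w),\qquad y\in N_C(F(\bar w)).$$

So a unit vector $(z,y)$ satisfies (3.1), contrary to hypothesis. ■

*Remark* 3.2. The normal cones entered only through lemma 2.1. That lemma also holds for the smaller *limiting* normal cone, which consists of the limits of regular (Fréchet) normals at points $q_k\to q$ in $S$, because $-\nabla\varphi_k(q_k)$ is a regular normal at $q_k$. The same proof therefore establishes theorem 3.1 with limiting cones in (3.1). Taking $F=0$ and $C=R^m$, one obtains the sufficiency half of Mordukhovich's criterion for multifunctions with closed graph. The further refinement in which $y\,\partial F$ is replaced by a coderivative, as in [10], is not claimed here.

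## 4. AN ESTIMATE FOR THE MODULUS

Assume the hypotheses of theorem 3.1, write $\bar w=(\bar v,\bar x)$, and let

$$M=\{(z,y)\mid y\in N_C(F(\bar w)),\ \ (z,u)\in y\,\partial F(\bar w)+N_D(\bar w)\ \text{ for some } u\in B\}.$$

This set contains the origin. It is closed, because the cones are closed and $B$ and $\partial F(\bar w)$ are compact. It is also bounded, since normalizing an unbounded sequence in $M$ would give, in the limit, a unit vector satisfying (3.1). The number

$$\bar\lambda=\max\{|z|\mid(z,y)\in M\}$$

is the bound in [13, remark 3.14]. We recover that bound together with an error estimate of the type introduced by Robinson [11]; see also [4]. The distance to the empty set is taken to be $\infty$.

THEOREM 4.1. Under the hypotheses of theorem 3.1, for every $\lambda>\bar\lambda$ there are $\mu>0$ and neighborhoods $V$ of $\bar v$ and $X$ of $\bar x$ such that

$$\operatorname{dist}(\Gamma(v'),x)\leqq\lambda|v-v'|+\mu\operatorname{dist}(C,F(v,x)) \tag{4.1}$$

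whenever $v,v'\in V$, $x\in X$ and $(v,x)\in D$. In particular, (1.2) holds with this $\lambda$.

*Proof.* As $M$ is compact, we can choose $\mu$ so large that

$$|z|^2/\lambda^2+|y|^2/\mu^2<1\quad\text{for all}\quad(z,y)\in M. \tag{4.2}$$

Suppose that no neighborhoods serve for this $\mu$. Then there are $(v_k,x_k)\to\bar w$ in $D$, $v_k'\to\bar v$, points $c_k\in C$ nearest to $F(v_k,x_k)$, and numbers $\rho_k\to0$ with

$$\lambda|v_k-v_k'|+\mu|F(v_k,x_k)-c_k|<\rho_k<\operatorname{dist}(\Gamma(v_k'),x_k). \tag{4.3}$$

Note that $c_k\to F(\bar w)$. This time define

$$K_k=\{(v,x,c)\in D\times C\mid |v-v_k|\leqq1,\ |x-x_k|\leqq\rho_k,\ |c-c_k|\leqq1\},$$

$$R_k(v,x,c)=\big(\lambda(v_k'-v),\ \mu(F_{\varepsilon_k}(v,x)-c)\big),$$

$$\varphi_k(v,x,c)=|R_k(v,x,c)|+(|x-x_k|^2+\varepsilon_k^2)^{1/2}.$$

By (4.3) and compactness, we can fix $\varepsilon_k\in(0,1/k)$ so that $R_k$ has no zero on $K_k$ and $\varphi_k(v_k,x_k,c_k)<\rho_k$.

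Let $q_k=(\tilde v_k,\tilde x_k,\tilde c_k)$ minimize $\varphi_k$ over $K_k$. Then $|\tilde x_k-x_k|<\rho_k$ and $|R_k(q_k)|<\rho_k$. It follows in turn that $\tilde x_k\to\bar x$, $\tilde v_k\to\bar v$ and $\tilde c_k\to F(\bar w)$. For large $k$ the three inequalities defining $K_k$ are therefore strict at $q_k$, which makes $q_k$ a local minimizer relative to $D\times C$.

Write the unit vector $R_k(q_k)/|R_k(q_k)|$ as $(z_k/\lambda,\,y_k/\mu)$, and put

$$J_k=\nabla F_{\varepsilon_k}(\tilde v_k,\tilde x_k),\qquad u_k=\frac{x_k-\tilde x_k}{(|\tilde x_k-x_k|^2+\varepsilon_k^2)^{1/2}}\in B.$$

Then

$$-\nabla\varphi_k(q_k)=\big((z_k,u_k)-y_kJ_k,\ y_k\big).$$

Passing to a subsequence and applying lemmas 2.1 and 2.2 as in Section 3, we obtain $(z,y)\in M$ with $|z|^2/\lambda^2+|y|^2/\mu^2=1$. This contradicts (4.2) and proves (4.1).

Finally, for $x\in\Gamma(v)\cap X$ the last term of (4.1) vanishes. Since $\Gamma(v')$ is closed, (1.2) follows. ■
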